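# The worst-case number of neurons that log-sum-exp networks need to fit convex data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Gaubert and Possieri proved that log-sum-exp networks fit any finite set of convex data to arbitrary accuracy. We determine how many neurons this takes in the worst case. For $m\ge 2n+4$ data points whose inputs affinely span $\mathbb R^n$, and with the temperature free, we give an exact formula. Its value is $\lceil m/2\rceil$ for $n=1$, $\lfloor(2m-2)/3\rfloor$ for $n=2$, and $m-\Theta(m^{1/\lceil n/2\rceil})$ for each fixed $n\ge3$. The lower bound holds on an open set of data, below an error threshold depending on $m$ and $n$. The same number of neurons matches the data exactly whenever any log-sum-exp network does.

If the temperature is prescribed and $n\ge2$, an arbitrarily accurate fit may take $m-n-6$ neurons, even for data generated at that temperature. If $2n+2\le m\le 2n+1+e^{n/8}$, an error below $1/10$ on outputs in $\{0,1\}$ may already take $m-2n-1$ neurons. These results transfer to posynomial models of log-log-convex data.

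## I. Introduction

### A. Motivation and context

A log-sum-exp network with $K$ neurons and temperature $T>0$ computes the convex function

$$f(x)=T\log\sum_{k=1}^K e^{\ell_k(x)/T},\qquad \ell_k(x)=\langle\alpha^{(k)},x\rangle+\beta_k,\quad x\in\mathbb R^n. \tag{1}$$

Calafiore, Gaubert and Possieri proposed these networks as surrogate models for design by convex optimization. They showed that any $m$ samples of a convex function can be fitted to any accuracy [1, Thm. 3], although not always exactly [1, Ex. 1]. Their theorem does not bound $K$, which governs the size of the design problem. We ask how small $K$ can be taken.

Standard arguments leave a gap of a factor of about $n+1$. One supporting affine function per sample [2, §6.5.5] and a small temperature show that $m$ neurons suffice. On the other side, (1) has $(n+1)K+1$ parameters, which suggests that about $m/(n+1)$ neurons should be enough. For ordinary shallow networks and generic inputs, such a parameter count is correct up to an absolute constant [3]–[5]. See [6] for deep networks. Recent quantitative work on convex models treats different questions, such as approximation rates on a continuum [7] and optimal smoothing of the maximum [8].

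Lower bounds for the max-affine functions $\max_k\ell_k$ do not carry over to (1) automatically. For instance, $m$ samples of $\log(1+e^x)$ need $\lceil m/2\rceil$ affine pieces, but only two neurons.

At a prescribed temperature, exact fitting is a truncated moment problem, with one atom per neuron. For $n=1$, the theory of Chebyshev systems shows that $\lceil m/2\rceil$ atoms suffice whenever the problem is solvable [9]. For polynomial moments up to a given degree, di Dio and Kummer showed that the ratio of atoms to moments can approach one as the number of variables grows [10].

### B. Contributions

Theorem 1 closes the gap for all $n\ge1$ and $m\ge2n+4$, for affinely spanning inputs. From three variables on, almost one neuron per sample is needed in the worst case, although each neuron has $n+1$ parameters. The lower bound places no restriction on the temperature or the weights. Corollary 1 identifies the data that can be matched exactly, which completes [1, Ex. 1].

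Theorem 2 determines the worst case at a prescribed temperature, for $n\ge2$, up to an additive term $n+6$. In the plane, freeing this one parameter asymptotically saves a third of the neurons. Theorem 3 gives a lower bound at a fixed accuracy when $n$ is at least of order $\log m$.

The polyhedral tools are classical. Placing points over the facets of a cyclic polytope, and the separation bound used in Lemma 3, are ideas of Klee [11]. For planar graphs, matching bounds like Lemma 3 are due to Nishizeki and Baybars [12]. Our midpoint argument is akin to the hiding sets of [13], and upper bound theorems were used to count linear regions of networks in [14]. What makes these tools apply to the smooth model (1) is a rigidity property, Lemma 1: two flat pieces that meet at an angle force the temperature down.

### C. Organization of the paper

Section II collects the preliminary lemmas. Section III proves the three theorems and their posynomial versions. Section IV compares the results with those for other feedforward networks, and Section V concludes.

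## II. Notation and technical preliminaries

A *data set* is a collection $\mathcal C=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^n\times\mathbb R$ with distinct inputs $x_i$. It is called

- *spanning* if the inputs affinely span $\mathbb R^n$;
- *convex* if $y_i=g(x_i)$ for some convex $g:\mathbb R^n\to\mathbb R$;
- *strictly convex* if for each $i$ some affine $\ell$ has $\ell(x_i)=y_i$ and $\ell(x_j)<y_j$ for all $j\ne i$.

Strict convexity implies convexity and is an open condition. A convex data set becomes strictly convex when $\tau\|x_i\|^2$ is added to each $y_i$, for any $\tau>0$.

A function $f$ *fits $\mathcal C$ within $\varepsilon$* if $|f(x_i)-y_i|\le\varepsilon$ for all $i$. It *matches* $\mathcal C$ if this holds with $\varepsilon=0$.

### A. Log-sum-exp functions

As in [1], $\mathrm{LSE}_T$ is the class of functions (1) with temperature $T$. The *Jensen gap* of $f$ is

$$J(x,z)=\frac{f(x)+f(z)}2-f\Big(\frac{x+z}2\Big)\ge0 .$$

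It is unchanged when an affine function is added to $f$.

**Lemma 1.** *Let $f\in\mathrm{LSE}_T$ have $K$ neurons.*

*(i) If $J(x,w)\le\eta$ and $J(w,z)\le\eta$, then $\min\{T,J(x,z)\}\le8\eta$.*

*(ii) Among any $K+1$ points there are two, $x$ and $z$, with $J(x,z)\le T\log K$.*

*Proof.* Define the unit vector $\xi(x)\in\mathbb R^K$ by $\xi_k(x)=e^{(\ell_k(x)-f(x))/(2T)}$. Since the $\ell_k$ are affine,

$$\langle\xi(x),\xi(z)\rangle=e^{-J(x,z)/T}. \tag{2}$$

This is the known formula for the Bhattacharyya coefficient in an exponential family [15].

In (i), formula (2) bounds both $\|\xi(x)-\xi(w)\|^2$ and $\|\xi(w)-\xi(z)\|^2$ by $2\eta/T$. The triangle inequality gives $\|\xi(x)-\xi(z)\|^2\le8\eta/T$, that is,

$$1-e^{-J(x,z)/T}\le4\eta/T .$$

The claim follows from $1-e^{-s}\ge\frac12\min\{1,s\}$ for $s\ge0$.

For (ii), each $\xi(x)$ has a coordinate at least $K^{-1/2}$. Among $K+1$ points, two share such a coordinate. For those two, (2) is at least $1/K$. ∎

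The next lemma turns a max-affine interpolant into a smooth one with the same number of terms.

**Lemma 2.** *Let $B_1,\dots,B_K$ partition $\{1,\dots,m\}$ into sets of size one or two. Suppose there are affine functions $\ell_k$ with $\ell_k(x_i)=y_i$ for $i\in B_k$ and $\ell_k(x_i)<y_i$ for $i\notin B_k$. Then, for all sufficiently small $T$, some $f\in\mathrm{LSE}_T$ with $K$ neurons matches $\mathcal C$.*

*Proof.* For $i\in B_k$, choose an affine $h_i$ equal to $1$ at $x_i$ and to $0$ at the other input of $B_k$, if there is one. For $\theta\in\mathbb R^m$, put $\ell_k^\theta=\ell_k-\sum_{i\in B_k}\theta_ih_i$.

There are $\rho,\gamma>0$ such that $\ell_k^\theta(x_i)\le y_i-\gamma$ whenever $i\notin B_k$ and $\theta\in[0,\rho]^m$. On this cube,

$$R_i(\theta):=\sum_{k:\,i\notin B_k}e^{(\ell_k^\theta(x_i)-y_i)/T}\in[0,Ke^{-\gamma/T}].$$

For all small $T$, the continuous map $\theta\mapsto\big(-T\log(1-R_i(\theta))\big)_{i=1}^m$ therefore sends the cube into itself. By Brouwer's theorem it has a fixed point. At that point $e^{-\theta_i/T}+R_i(\theta)=1$ for every $i$, so the network with neurons $\ell_k^\theta$ takes the value $y_i$ at $x_i$. ∎

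### B. Polytopes and matchings

For $u\ge n+1$, let

$$\Phi_n(u)=\binom{u-\lfloor n/2\rfloor}{\lceil n/2\rceil}+\binom{u-\lceil n/2\rceil}{\lfloor n/2\rfloor}.$$

We use two published results.

- *Upper bound theorem* [16]. A polytope of dimension $n+1$ with $u+1$ vertices has at most $\Phi_n(u)$ facets. The cyclic polytope, whose facets are simplices, attains this bound.
- *Tutte–Berge formula* [17]. A maximum matching of a graph $G$ leaves $\max_U\big(\mathrm{odd}(G-U)-|U|\big)$ vertices uncovered. Here $U$ ranges over vertex sets, and $\mathrm{odd}$ counts the components with an odd number of vertices.

For $m\ge2n+4$, define

$$v(m,n)=\min\{u\ge n+1:\ u+\Phi_n(u)\ge m\},\qquad \kappa(m,n)=m-v(m,n). \tag{3}$$

Write $v=v(m,n)$. The function $\Phi_n$ is strictly increasing and $\Phi_n(n+1)=n+2$. Hence $\Phi_n(u)-u$ is nondecreasing and at least $1$. The assumption $m\ge 2n+4$ and the minimality of $v$ then give

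$$v\ge n+2,\qquad m\ge v+\Phi_n(v-1)\ge2v. \tag{4}$$

**Lemma 3.** *Let $m\ge2n+4$, and let $Q$ be a polytope of dimension $n+1$ with $m+1$ vertices. Let $G$ be the graph of $Q$ with one vertex $q_0$ deleted. Then $G$ has a matching with $v(m,n)$ edges.*

*Proof.* The vertices of $Q$ in an open half-space $\{\lambda>0\}$, if there are any, induce a connected graph. Indeed, a $\lambda$-increasing path joins each of them to the face that maximizes $\lambda$, and the graph of that face is connected.

Let $U$ be a set of $u$ vertices of $G$, and let $c$ be the number of components of $G-U$. We claim that

$$c-u\le m-2v+1. \tag{5}$$

There are four cases.

1. If $u\ge v$, then (5) follows from $c\le m-u$.
2. If $u=0$, then $c=1$, because an open half-space contains exactly the vertices other than $q_0$. Now use (4).
3. Suppose $1\le u<v$ and $U\cup\{q_0\}$ lies in a hyperplane. The vertices on each side of it are connected. Each vertex on it has a neighbor off it, since the edges at a vertex span the space. So $c\le2$, and (4) gives (5).
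4. Otherwise $n+1\le u<v$, and $\operatorname{conv}(U\cup\{q_0\})$ has dimension $n+1$ and at most $\Phi_n(u)$ facets. Each vertex of $G-U$ lies in the open half-space beyond one of these facets, and these half-spaces avoid $U\cup\{q_0\}$. So $c\le\Phi_n(u)$, and by (4),
$$c-u\le\Phi_n(v-1)-(v-1)\le m-2v+1 .$$

By the Tutte–Berge formula, a maximum matching covers at least $2v-1$ vertices. It therefore has at least $v$ edges. ∎

## III. Data fitting with few neurons

### A. Convex data at a free temperature

**Theorem 1 (Worst-case number of neurons).** *Let $n\ge1$ and $m\ge2n+4$, and consider spanning data sets of $m$ points with inputs in $\mathbb R^n$. Let $\kappa=\kappa(m,n)$ be given by (3).*

*(a) For every convex data set, every $\varepsilon>0$ and all sufficiently small $T$, some function in $\mathrm{LSE}_T$ with $\kappa$ neurons fits the data within $\varepsilon$.*

*(b) For every strictly convex data set and all sufficiently small $T$, some function in $\mathrm{LSE}_T$ with $\kappa$ neurons matches the data.*

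*(c) There are $\varepsilon_0=\varepsilon_0(m,n)>0$ and a nonempty open set $\mathcal O\subset(\mathbb R^{n+1})^m$ of strictly convex data sets with the following property. Any network (1), at any temperature, that fits a member of $\mathcal O$ within $\varepsilon_0$ has at least $\kappa$ neurons.*

*Proof.* (b) Consider the cone in $\mathbb R^{n+2}$, with coordinates $(x,y,w)$, generated by $q_0=(0,1,0)$ and the vectors $q_i=(x_i,y_i,1)$. It is pointed, and it has full dimension because the data are spanning. The functional $w$ exposes the ray of $q_0$, and strict convexity exposes the ray of each $q_i$. A cross-section of the cone is thus a polytope of dimension $n+1$ with $m+1$ vertices.

By Lemma 3, the vertices other than $q_0$ can be partitioned into $v$ edges and $m-2v$ single vertices. This makes $\kappa$ faces. For each of them, some linear functional vanishes on its generators and is positive on all other generators, including $q_0$. After scaling, this functional is $y-\langle\alpha,x\rangle-\beta w$. The corresponding functions $\langle\alpha,x\rangle+\beta$ satisfy the hypothesis of Lemma 2.

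(a) Add $\tau\|x_i\|^2$ to each $y_i$, where $0<\tau\max_i\|x_i\|^2\le\varepsilon$, and apply (b).

(c) We construct a convex data set $p_1,\dots,p_m\in\mathbb R^{n+1}$, and show that every network whose graph passes near these points has at least $\kappa$ neurons.

*Step 1: a polyhedron with many facets.* Take the cone over a cyclic polytope of dimension $n+1$ with $v+1$ vertices. Choose linear coordinates $(x,y,w)$ in which one generator is $(0,1,0)$ and $w>0$ on all the others. The section $w=1$ is a full-dimensional polyhedron

$$P=\operatorname{conv}\{p_1,\dots,p_v\}+\mathbb R_{\ge0}\,\mathbf e,\qquad \mathbf e=(0,1)\in\mathbb R^n\times\mathbb R,$$

with $v$ vertices and $\Phi_n(v)\ge m-v$ facets. Its bounded facets are $n$-simplices, given by inequalities $y\ge\ell(x)$ with $\ell$ affine. Its unbounded facets are given by inequalities $\lambda(x)\le0$ with $\lambda$ affine.

The bounded facets form the lower boundary of $P$, which is connected and contains all $v\ge n+2$ vertices. Hence two distinct bounded facets $F_1,F_2$ share a vertex, say $p_1$.

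*Step 2: the other points.* Choose $m-v$ distinct facets $F_1,\dots,F_{m-v}$, beginning with these two. Let $p_{v+j}$ be a relative interior point of $F_j$, taken to be the barycenter if $F_j$ is bounded. This point strictly satisfies every facet inequality except its own. Therefore

$$\tfrac12(p_i+p_j)\in\operatorname{int}P\qquad(v<i<j\le m). \tag{6}$$

Now move each point chosen on an unbounded facet slightly across that facet, preserving (6) and its other strict inequalities.

The resulting $m$ points have distinct inputs. Indeed, the unmoved points are distinct points of the lower boundary of $P$, and each moved point is the only one at which its function $\lambda$ is positive. The inputs are spanning because $P$ has full dimension.

The data are also convex. All points lie on or above the graph of the function $\ell$ of every bounded facet, and each unmoved point lies on such a graph. For a moved point, take any such $\ell$ and choose $s>0$ so that the graph of $\ell+s\lambda$ passes through that point. All other points lie on or above this graph. The maximum of these affine functions matches the data.

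*Step 3: Jensen gaps.* Let $f\in\mathrm{LSE}_T$ have $K$ neurons. Suppose its graph contains points $\tilde p_i=(\tilde x_i,f(\tilde x_i))$ with $\|\tilde p_i-p_i\|\le\eta$ for all $i$. Below, the positive constants $\gamma,L,C$ and the required smallness of $\eta$ depend only on $p_1,\dots,p_m$.

The epigraph of $f$ contains $\tilde P=\operatorname{conv}\{\tilde p_1,\dots,\tilde p_v\}+\mathbb R_{\ge0}\mathbf e$. By (6), there is $\gamma>0$ such that $\frac12(\tilde p_i+\tilde p_j)-\gamma\mathbf e\in\tilde P$ for $v<i<j\le m$ and all small $\eta$. Thus

$$J(\tilde x_i,\tilde x_j)\ge\gamma\qquad(v<i<j\le m). \tag{7}$$

Let $\ell$ be the affine function of $F_1$, and put $h=f-\ell$. Let $\Delta\subset\mathbb R^n$ be the simplex spanned by the $\tilde x_i$ that correspond to the vertices of $F_1$. We have $|h|\le L\eta$ at the vertices of $\Delta$ and at $\tilde x_{v+1}$. By convexity, $h\le L\eta$ on $\Delta$.

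For small $\eta$, all barycentric coordinates of $\tilde x_{v+1}$ in $\Delta$ are at least $\theta=1/(n+2)$. So for every $x\in\Delta$ we can write $\tilde x_{v+1}=\theta x+(1-\theta)x'$ with $x'\in\Delta$. Convexity then gives $h(x)\ge-2L\eta/\theta$.

Hence $|h|\le 2(n+2)L\eta$ on $\Delta$. The same reasoning applies to $F_2$, and so

$$J(\tilde x_{v+1},\tilde x_1)\le C\eta,\qquad J(\tilde x_1,\tilde x_{v+2})\le C\eta. \tag{8}$$

*Step 4: counting neurons.* Fix $\eta$ small enough for Step 3 and such that $8C\eta\log m<\gamma$. In particular $8C\eta<\gamma$, so Lemma 1(i), (7) and (8) give $T\le8C\eta$.

If $K<m-v$, then by Lemma 1(ii) two of the points $\tilde x_{v+1},\dots,\tilde x_m$ have Jensen gap at most $T\log m<\gamma$. This contradicts (7). Hence $K\ge\kappa$.

Finally, take $\varepsilon_0=\eta/2$. Let $\mathcal O$ consist of the spanning, strictly convex data sets whose $i$th point is at distance less than $\eta/2$ from $p_i$, for every $i$. This set is open. It is nonempty, as one sees by adding a small multiple of $\|x\|^2$ to the outputs of the $p_i$. The graph of a network that fits a member of $\mathcal O$ within $\varepsilon_0$ passes within $\eta$ of every $p_i$, which proves (c). ∎

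*Remark 1.* Since $\Phi_1(u)=u+1$ and $\Phi_2(u)=2u-2$,

$$\kappa(m,1)=\Big\lceil\frac m2\Big\rceil,\qquad \kappa(m,2)=\Big\lfloor\frac{2m-2}3\Big\rfloor .$$

For fixed $n\ge3$, put $r=\lceil n/2\rceil$, and let $c_n=1$ for odd $n$ and $c_n=2$ for even $n$. Then $\Phi_n(u)\sim c_nu^r/r!$, so

$$m-\kappa(m,n)\sim(r!\,m/c_n)^{1/r}\qquad(m\to\infty).$$

*Example 1.* Sample $g(x)=|x_1|+7\max\{0,|x_1|+|x_2|-1\}$ at the ten points

$$(\pm1,0),\quad(0,\pm1),\quad(\pm\tfrac13,0),\quad(\pm\tfrac35,\pm\tfrac35).$$

The first four give a polyhedron $P$ with two bounded and four unbounded facets. The next two give the barycenters of the bounded facets, and (6) holds for the last six. An arbitrarily accurate fit therefore needs $\kappa(10,2)=6$ neurons, although three neurons and the temperature already provide ten parameters.

Part (b) extends to every data set for which an exact match is possible.

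**Corollary 1 (Exact matching).** *Let $\mathcal C$ be a spanning data set with $m\ge2n+4$. The following are equivalent.*

*(a) Some network (1) matches $\mathcal C$.*

*(b) There are a linear function $\ell$ and a surjective linear map $\pi:\mathbb R^n\to\mathbb R^{n-d}$, $0\le d\le n$, such that the pairs $(\pi x_i,\,y_i-\ell(x_i))$, with repetitions removed, form a strictly convex data set.*

*(c) For all sufficiently small $T$, some function in $\mathrm{LSE}_T$ with at most $\kappa(m,n)$ neurons matches $\mathcal C$.*

*Proof.* The implication (c)⇒(a) is immediate.

(a)⇒(b). Take $\ell=\langle\alpha^{(1)},\cdot\rangle$, and let $\pi$ be the orthogonal projection onto the span of the vectors $\alpha^{(k)}-\alpha^{(1)}$. Then $f-\ell=h\circ\pi$, where $h$ is a log-sum-exp function whose slopes affinely span its domain. Such a function is strictly convex [1, Prop. 1].

(b)⇒(c). Let $m'$ be the number of distinct pairs. Replace $\ker\pi$ by the span of the differences $x_i-x_j$ that it contains. The old map factors through the new one, so (b) still holds with the same $m'$. We now have $d\le m-m'$. If $d=n$, the data are affine and one neuron suffices.

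Otherwise, enlarge the reduced data set to exactly $m-d$ points. Strict convexity is kept if each new input lies outside the convex hull of the previous ones and has a sufficiently large output. Put $u=v(m-d,n-d)$. By Theorem 1(b), the enlarged set is matched with $m-d-u$ neurons for all small $T$. Composing with $\pi$ and adding $\ell$ gives a network of the same size that matches $\mathcal C$.

Taking a pyramid raises the dimension, the number of vertices and the number of facets by one. The upper bound theorem therefore gives $\Phi_n(u+d)\ge\Phi_{n-d}(u)$. It follows that $v(m,n)\le u+d$, that is, $m-d-u\le\kappa(m,n)$. ∎

### B. Convex data at a prescribed temperature

Suppose the data are generated by a function in $\mathrm{LSE}_T$. The vector $(e^{y_i/T})_{i=1}^m$ is then a sum of vectors $(e^{\ell_k(x_i)/T})_{i=1}^m$. By Carathéodory's theorem for cones, $m$ neurons match the data at the same temperature. From two variables on, this is nearly optimal.

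**Theorem 2.** *Let $n\ge2$, $m\ge n+7$ and $T>0$. There are a spanning data set of $m$ points, generated by a function in $\mathrm{LSE}_T$, and a number $\varepsilon_0>0$ such that every function in $\mathrm{LSE}_T$ that fits the data within $\varepsilon_0$ has at least $m-n-6$ neurons.*

*Proof.* As in [10], we confine the atoms to the zero set of a nonnegative polynomial. Here that set is a segment, on which the remaining monomials act as narrow bumps.

Put $N=m-n-6$ and $t_i=i/(N+1)$ for $1\le i\le N$. The intervals $I_i=\{t:|t-t_i|<1/(2N+2)\}$ are disjoint. By the weighted inequality of arithmetic and geometric means,

$$b_i(t)=\Big(\frac t{t_i}\Big)^{t_i}\Big(\frac{1-t}{1-t_i}\Big)^{1-t_i}\le1\qquad(0\le t\le1),$$

with equality only at $t_i$. Choose a multiple $D\ge3$ of $N+1$ such that $b_i^D<1/N$ on $[0,1]\setminus I_i$ for every $i$.

Sample the function

$$g(x)=T\log\Big(\frac1N\sum_{i=1}^Nt_i^{x_1}(1-t_i)^{x_2}\Big)\in\mathrm{LSE}_T$$

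at the following points of the $(x_1,x_2)$-plane:

- the six nonnegative integer points with $x_1+x_2\le2$;
- the two points $(2D,0)$ and $(0,2D)$;
- the $N$ points $(Dt_i,D(1-t_i))$.

Sample it also at the coordinate vectors $e_3,\dots,e_n$. This makes $m$ spanning inputs.

On this plane, any $f\in\mathrm{LSE}_T$ with $K$ neurons satisfies

$$e^{f(x)/T}=\int X^{x_1}Y^{x_2}\,d\nu(X,Y)$$

for a positive measure $\nu$ on $[0,\infty)^2$ with at most $K$ atoms. For $g$, this is the uniform probability measure $\mu$ on the points $(t_i,1-t_i)$.

Suppose that functions in $\mathrm{LSE}_T$ with fewer than $N$ neurons fit the data with errors tending to zero. Their measures have bounded mass and bounded integrals of $X^{2D}+Y^{2D}$. They are therefore tight, and the monomials of degree at most $D$ are uniformly integrable. A subsequence converges weakly to a measure $\nu$ with fewer than $N$ atoms. This measure agrees with $\mu$ on every sampled monomial of degree at most $D$.

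In particular, $\nu$ is a probability measure and $\int(X+Y-1)^2d\nu=0$. So $\nu$ is carried by the segment $\{(t,1-t):0\le t\le1\}$. On this segment, $b_i^D$ is a constant multiple of a sampled monomial. Hence

$$\int b_i^D\,d\nu=\int b_i^D\,d\mu\ge1/N .$$

By the choice of $D$, the measure $\nu$ has an atom in each of the $N$ intervals $I_i$. This is a contradiction. ∎

*Remark 2.* For $n=2$, these data need $m-8$ neurons at the temperature that generated them. By Corollary 1, they are matched with $\lfloor(2m-2)/3\rfloor$ neurons at every sufficiently low temperature.

### C. Convex data at a fixed accuracy

The threshold $\varepsilon_0$ in Theorem 1 depends on $m$ and $n$. When $n$ is at least of order $\log m$, a slightly weaker bound holds with an absolute threshold.

**Theorem 3.** *Let $2n+2\le m\le2n+1+e^{n/8}$. There are $m$ samples of $g(x)=\max\{0,3\|x\|_1-3\}$, all with outputs in $\{0,1\}$, such that any network (1), at any temperature, that fits them within $\varepsilon<1/10$ has at least $m-2n-1$ neurons.*

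*Proof.* By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. A greedy choice thus gives a set $\Sigma$ of $m-2n-1$ sign vectors at pairwise distance at least $n/4$. Sample $g$ at $0$ and $\pm e_j$, where it vanishes, and at $u_\sigma=\frac4{3n}\sigma$ for $\sigma\in\Sigma$, where it equals $1$.

For $b\in\mathbb R^n$, define

$$r(b)=\max\Big\{\sum_j\omega_j|b_j|:\ 0\le\omega_j\le\tfrac4{3n},\ \sum_j\omega_j\le1\Big\}.$$

For $\sigma\ne\sigma'$, the absolute values of the entries of $(u_\sigma+u_{\sigma'})/2$ form an admissible $\omega$. So for each $b$, at most one $\sigma\in\Sigma$ has $\langle b,u_\sigma\rangle>r(b)$. Also $r(b)\ge\|b\|_1/n$. Since $\cosh-1$ is convex and vanishes at $0$,

$$\cosh r(b)-1\le\frac4{3n}\sum_j(\cosh b_j-1). \tag{9}$$

Suppose $f$ fits the data within $\varepsilon$ and has fewer than $|\Sigma|$ neurons. Write

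$$F(x):=e^{(f(x)-f(0))/T}=\sum_kc_ke^{\langle b^{(k)},x\rangle},\qquad c_k>0,\quad\sum_kc_k=1.$$

Put $\delta=2\varepsilon/T$. From $F(\pm e_j)\le e^\delta$ and Jensen's inequality, for each $j$,

$$\sum_kc_k(\cosh b^{(k)}_j-1)\le e^\delta-1,\qquad \Big|\sum_kc_kb_j^{(k)}\Big|\le\delta. \tag{10}$$

Let $r_k=r(b^{(k)})$. Since there are fewer than $|\Sigma|$ neurons, some $u=u_\sigma$ satisfies

$$s_k:=\langle b^{(k)},u\rangle\in[-\tfrac43r_k,\ r_k]\qquad\text{for all }k.$$

We claim that $e^{s_k}-1-s_k\le2(\cosh r_k-1)$. If $s_k\ge0$, the left side is at most $2(\cosh s_k-1)$. If $s_k<0$, it is at most $s_k^2/2\le r_k^2$. Either bound gives the claim.

Combining the claim with (9), (10) and $\|u\|_1=4/3$, we obtain

$$F(u)\le1+\tfrac43\delta+\tfrac83(e^\delta-1)\le1+4(e^\delta-1)\le e^{4\delta}.$$

Thus $1-2\varepsilon\le f(u)-f(0)\le8\varepsilon$, so $\varepsilon\ge1/10$. ∎

### D. Log-log-convex data

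A function in the class $\mathrm{GPOS}_T$ of [1] with $K$ monomials has the form

$$\psi(z)=\Big(\sum_{k=1}^Kc_kz^{\alpha^{(k)}/T}\Big)^T,\qquad c_k>0,\quad z\in\mathbb R_{>0}^n .$$

Its *relative error* at a positive data point $(z_i,w_i)$ is $|\psi(z_i)-w_i|/\min\{\psi(z_i),w_i\}$.

**Corollary 2.** *Theorems 1–3 and Corollary 1 hold for $\mathrm{GPOS}_T$, with monomials in place of neurons and relative error $e^\varepsilon-1$ in place of error $\varepsilon$. All conditions on the data then refer to the pairs $(\log z_i,\log w_i)$.*

*Proof.* The map $\psi\mapsto f=\log\circ\,\psi\circ\exp$ is a bijection onto $\mathrm{LSE}_T$ that preserves the number of terms. The relative error equals $\exp|f(\log z_i)-\log w_i|-1$. ∎

## IV. Relation with other feedforward neural networks

Table I lists values of (3).

**Table I.** The worst-case number of neurons $\kappa(m,n)$.

| $m$ | $n=1$ | $n=2$ | $n=3$ | $n=5$ |
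|---:|---:|---:|---:|---:|
| 100 | 50 | 66 | 86 | 89 |
| 1000 | 500 | 666 | 955 | 979 |
| 10000 | 5000 | 6666 | 9859 | 9958 |

A network with one hidden layer of $4\lceil m/n\rceil$ ReLU units matches arbitrary outputs on inputs in general position [4]. The set $\mathcal O$ in Theorem 1 is open, so it contains such data. For fixed $n\ge3$ and large $m$, a log-sum-exp network needs at least $n/4-o(1)$ times as many neurons on these data.

Convexity alone does not explain the cost. The function $g$ of Theorem 3 is computed by an input-convex network with two hidden layers and $2n+1$ ReLU units. A network (1) needs at least $\lfloor e^{n/8}\rfloor$ neurons to approximate it with error below $1/10$ on $\{\|x\|_1\le4/3\}$.

The two experiments in [1] train on $(m,n)=(200,5)$ and $(250,29)$, with $10$ and $3$ neurons. The worst-case values for these sizes are $187$ and $219$. A guarantee of arbitrary accuracy for such small networks would thus need assumptions on the data beyond convexity.

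## V. Conclusions

For spanning data with $m\ge2n+4$, the universal fitting theorem of [1] holds with $\kappa(m,n)$ neurons and fails with one fewer. In the worst case, exact matching costs nothing more whenever it is possible. The count is set by the upper bound theorem for polytopes, and for $n\ge2$ and large $m$ it exceeds the parameter count.

These are worst-case statements, and they do not describe typical samples of a fixed smooth function. At a prescribed temperature and for $n\ge2$, the worst case lies between $m-n-6$ and $m$. We have not determined its exact value.
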